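# Optimal tests for white noise and for relevant deviations from white noise in strongly mixing functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a deviation from white noise can be detected in a stationary functional time series of length $T$, assuming only a moment of order $p>2$ and strong mixing coefficients of order $n^{-a}$. The deviation is measured by the squared $L^2$-distance $M^2$ of Bagchi, Characiejus and Dette. For $b=a(1-2/p)>1/2$ the minimax separation rate is
$$T^{-(2b-1)/(a+1)}+T^{-4a/(4a+1)}.$$
Outside two boundary curves in the $(a,p)$-plane we also find the optimal rate for the hypothesis $M^2\le\Delta$, uniformly over all thresholds $\Delta$ up to a constant. One statistic attains all these rates, and it yields confidence sets for $M^2$. If $a(1-4/p)>3/2$, portmanteau tests miss the optimal rate by a power of $T$, whatever their lag weights. The optimal statistic improves on them by subtracting a second statistic computed from clipped Fourier transforms.

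## 1 Introduction

Tests for white noise are basic diagnostic tools in time series analysis. Since Box and Pierce (1970), most of them have been built from sums of squared sample autocovariances. Hong (1996) used a growing number of weighted lags, which amounts to estimating an $L^2$-distance between spectral densities. Shao (2011) showed that this test remains valid for noise which is uncorrelated but dependent.

For functional data, related tests were proposed by Horváth et al. (2013), Zhang (2016) and Characiejus and Rice (2020) [see Chang et al. (2026) for high-dimensional series]. Following Dette et al. (2011), Bagchi et al. (2018) introduced the squared distance $M^2$ between the spectral density operator and the closest constant operator. They estimate $M^2$ under summability conditions on cumulants of all orders and without a structural model. Their critical value is of order $T^{-1/2}$. They also propose confidence intervals and tests of the hypothesis $M^2\le\Delta$ that the deviation from white noise is not relevant. This raises the question of how well these problems can be solved when only weak dependence is assumed.

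The available optimality theory concerns different classes of processes. For a Gaussian series whose spectral density has smoothness $s$, the optimal rate for $M^2$ is $T^{-4s/(4s+1)}$, and it is attained by a portmanteau statistic [see Ermakov (1994) and Ingster and Suslina (2003)]. The closest result for dependent noise is due to Guay et al. (2013). They prove adaptive optimality of a portmanteau test against alternatives with many small correlations, assuming more than twelve moments and physical dependence coefficients which decay faster than $n^{-7}$. Kartsioukas et al. (2023) obtain minimax rates for estimating a spectral density operator under a prescribed decay of the covariances.

In the present paper both the null hypothesis and the alternative range over all stationary series with a given moment bound and a given polynomial mixing rate. We obtain matching upper and lower bounds without logarithmic factors. To our knowledge they are new for scalar series as well.

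The Gaussian theory does not predict the answer. The mixing condition guarantees smoothness $s=a(1-2/p)-1/2$ and no more. Nevertheless, in the regular regime the optimal rate is that of smoothness $s=a$, and portmanteau tests cannot attain it. The reason is that correlation at long lags beyond this level must be carried by unusually large observations or Fourier coefficients, which can be examined separately. Quadratic statistics are known to be suboptimal over sparse classes in the Gaussian sequence model [see Lepski and Spokoiny (1999) and Cai and Low (2005)]. Here the effect arises from the mixing condition alone.

Section 2 introduces the model. Section 3 contains the statistic and the main results, and Section 4 the comparison with portmanteau tests. The proofs are deferred to Sections 6 and 7.

## 2 Notations and preliminaries

Let $H\neq\{0\}$ be a real separable Hilbert space, for example $L^2([0,1],\mathbb R)$. Fourier transforms take values in its complexification. We write $x\otimes y$ for the operator $z\mapsto\langle z,y\rangle x$. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and inner products of operators are Hilbert–Schmidt products. For random elements we put $\|U\|_{L^s}=(\mathbb E\|U\|^s)^{1/s}$ and
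$$\operatorname{Cov}(V,U)=\mathbb E[(V-\mathbb EV)\otimes(U-\mathbb EU)],\quad \operatorname{Cov}(U)=\operatorname{Cov}(U,U),\quad \operatorname{Var}(U)=\mathbb E\|U-\mathbb EU\|^2 .$$

For two $\sigma$-fields let $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|$. The mixing coefficients of a strictly stationary series are $\alpha_X(n)=\alpha(\sigma(X_t,t\le0),\sigma(X_t,t\ge n))$. Fix $a>0$, $2<p\le\infty$ and $K\ge1$. The model $\mathcal P=\mathcal P(a,p,K)$ consists of all strictly stationary $H$-valued series with
$$\|X_0\|_{L^p}\le1,\qquad \alpha_X(n)\le Kn^{-a}\quad(n\ge1).$$
The mean is unknown. We use the abbreviations
$$b=a(1-2/p),\qquad c=a(1-4/p),\qquad L=T^{1/(a+1)},$$
and note that
$$L^{1-2b}=L^{2-c}/T. \tag{2.1}$$
Unless stated otherwise, $b>1/2$ and $T$ is sufficiently large. Constants in $\lesssim$ and $\asymp$ depend only on $(a,p,K)$, and all $O_P$ statements are uniform over $\mathcal P$.

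**Lemma 2.1.** *Let $U$ and $V$ be Hilbert space valued and measurable with respect to $\mathcal A$ and $\mathcal B$, and let $1/s+1/t\le1$. Then, with a universal constant $C$,*
$$\|\operatorname{Cov}(V,U)\|_1\le C\alpha(\mathcal A,\mathcal B)^{1-1/s-1/t}\|U\|_{L^s}\|V\|_{L^t}, \tag{2.2}$$
$$\mathbb E\|\mathbb E(V|\mathcal A)-\mathbb EV\|\le C\alpha(\mathcal A,\mathcal B)^{1-1/t}\|V\|_{L^t}. \tag{2.3}$$

*Proof.* For elements of the same real space, the right-hand side of (2.2) bounds $|\mathbb E\langle V,U\rangle-\langle\mathbb EV,\mathbb EU\rangle|$. This is the covariance inequality of Dehling and Philipp (1982) [see also Merlevède et al. (1997)]. Apply it to $AU$ and $V$, taking real parts in the complex case, and maximize over $\|A\|_\infty\le1$ to obtain (2.2). For (2.3), let $U$ be the unit vector in the direction of $\mathbb E(V|\mathcal A)-\mathbb EV$. ∎

In particular, the autocovariance operators $r_h=\operatorname{Cov}(X_h,X_0)$ satisfy
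$$\|r_h\|_1\lesssim(1+|h|)^{-b}. \tag{2.4}$$
We regard $r=(r_h)_{h\ge1}$ as an element of the Hilbert space with norm $\|r\|^2=\sum_{h\geq1}\|r_h\|_2^2$. The spectral density operator $\mathcal F_\omega=(2\pi)^{-1}\sum_{h\in\mathbb Z} r_he^{-\mathrm ih\omega}$ exists in $L^2$, and the distance of Bagchi et al. (2018) is
$$M^2=\min_{\mathcal F}\int_{-\pi}^\pi\|\mathcal F_\omega-\mathcal F\|_2^2\,d\omega=\frac1\pi\|r\|^2 .$$

## 3 White noise testing

Given $X_1,\dots,X_T$ and $\Delta\ge0$, we consider
$$H_\Delta:M^2\le\Delta\qquad\text{vs.}\qquad K_\Delta:M^2>\Delta .$$
The case $\Delta=0$ is the hypothesis of possibly dependent white noise. Put $\gamma=\min\{2b-1,\ b,\ (a+1)/2\}$ and
$$\rho_T=T^{-\frac{2b-1}{a+1}}+T^{-\frac{4a}{4a+1}},\qquad 
\psi_T(\Delta)=\rho_T+\sqrt{\Delta/T}+\Delta^{1-\frac{\gamma}{2b-1}}\,T^{-\frac{\gamma}{a+1}}. \tag{3.1}$$
Note that $\psi_T(0)\asymp\rho_T$.

We now construct the statistic. Let $\kappa_\lambda(x)=x\min\{1,\lambda/\|x\|\}$ denote clipping at level $\lambda$. Put $Y_t=\kappa_A(X_t)$ with $A=L^{a/p}$, and let $T'=\lfloor T/3\rfloor$. A *scale* is a number $m\in\{1,2,4,\dots\}$ with $m\le L$. For each scale let $N=6m$, $n=\lfloor T'/N\rfloor$, $\omega_k=2\pi k/N$ and
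$$I=\{1,\dots,m\},\qquad J=\{2m,\dots,5m-1\},\qquad D_m=\{2m-1,\dots,4m-2\}.$$
The sets $D_m$ partition the lags $1,\dots,\bar h$, where $\bar h\asymp L$. For $i=1,\dots,n$ and $k=0,\dots,N-1$ define
$$Z_{ik}=\frac1{\sqrt m}\sum_{t\in I}Y_{(i-1)N+t}\,e^{-\mathrm it\omega_k},\qquad Z'_{ik}=\frac1{\sqrt m}\sum_{t\in J}Y_{(i-1)N+t}\,e^{-\mathrm it\omega_k}.$$
For two arrays $U,V$ of this shape and $h\in D_m$ let
$$\hat C_h(V,U)=\frac1{nN}\sum_{i,k}(V_{ik}-\bar V_k)\otimes(U_{ik}-\bar U_k)\,e^{\mathrm ih\omega_k},\qquad C_h(V,U)=\frac1N\sum_k\operatorname{Cov}(V_{1k},U_{1k})\,e^{\mathrm ih\omega_k},$$
where bars denote averages over $i$. Since $I+h\subset J$, Fourier inversion gives $C_h(Z',Z)=\operatorname{Cov}(Y_h,Y_0)$. Thus
$$\tilde r_h=\hat C_h(Z',Z)$$
is a version of the sample autocovariance operator.

Let $m_0=(T\rho_T)^2$. For scales $m>m_0$ put
$$\ell=\lceil m/m_0\rceil,\qquad\eta=\ell^{a/p},\qquad\lambda=\ell\eta .$$
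Define $Z''$ like $Z'$, with $\kappa_\eta(Y_t)$ in place of $Y_t$, and set
$$\hat d_h=\hat C_h(Z'',\kappa_\lambda(Z)),\qquad h\in D_m,$$
where each $Z_{ik}$ is clipped separately. At all remaining lags $\tilde r_h$ and $\hat d_h$ are zero. Both operators are real, by the symmetry $k\mapsto N-k$.

Compute $\tilde r$ and $\hat d$ once from the first $T'$ and once from the last $T'$ observations. Our estimator is
$$\widehat{M_T^2}=\frac1\pi\Big(\langle\tilde r^{(1)},\tilde r^{(2)}\rangle-\langle\hat d^{(1)},\hat d^{(2)}\rangle\Big). \tag{3.2}$$
Sample splitting is a standard device for quadratic functionals [see Bickel and Ritov (1988)]. The second term in (3.2) is the new ingredient. Clipping rarely changes the data, so this term cancels most of the noise at long lags. The next lemma shows that it removes little of the signal. For comparison, the bound supplied by (2.4) without clipping is $m^{1/2-b}$.

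**Lemma 3.1.** *For $m>m_0$,*
$$\Big(\sum_{h\in D_m}\|C_h(Z'',\kappa_\lambda(Z))\|_2^2\Big)^{1/2}\lesssim\lambda\eta\,m^{-a}\lesssim\ell^{1-b}\rho_T^{1/2}.$$

*Proof.* Here and below, vectors indexed by $k$ carry the norm $\|u\|^2=N^{-1}\sum_k\|u_k\|^2$. Put $U_k=\kappa_\lambda(Z_{1k})$ and $V_k=Z''_{1k}$. By Parseval's identity, $\|V\|\le\sqrt3\eta$, and the left-hand side is at most the norm of $(\operatorname{Cov}(V_k,U_k))_k$.

Let $g=(g_k)$ be a unit vector of Hilbert–Schmidt operators. Then $gU=(g_kU_k)_k$ satisfies $\|gU\|\le\lambda$, and
$$N^{-1}\sum_k\langle\operatorname{Cov}(V_k,U_k),g_k\rangle=\mathbb E\langle V,gU\rangle-\langle\mathbb EV,\mathbb E\,gU\rangle .$$
The sets $I$ and $J$ are at distance $m$, so (2.2) with $s=t=\infty$ gives the first inequality. The second follows from $m\ge\ell m_0/2$ and $m_0\ge T^{2/(4a+1)}$. ∎

**Theorem 3.1.** *We have $\widehat{M_T^2}-M^2=O_P(\rho_T+M\sqrt{\rho_T})$. If $b\ne1$ and $c\ne1$, then for every $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that*
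$$\sup_{P\in\mathcal P}P\big(|\widehat{M_T^2}-M^2|>C_\alpha\psi_T(M^2)\big)\le\alpha .$$

We therefore reject $H_\Delta$ whenever
$$\widehat{M_T^2}>\Delta+C_\alpha\psi_T(\Delta). \tag{3.3}$$
Our main result states that no test improves on the rate of (3.3).

**Theorem 3.2.** *Let $\alpha\in(0,1)$ and let $C_\alpha$ be sufficiently large. There are constants $\Delta_0,C_*,C^*>0$, independent of $\Delta$, such that the following holds for all large $T$.*

*(a) Suppose that $\Delta=0$, or that $\Delta>0$, $b\ne1$ and $c\ne1$. For every $P\in\mathcal P$, the test (3.3) rejects with probability at most $\alpha$ if $M^2\le\Delta$, and with probability at least $1-\alpha$ if $M^2\ge\Delta+C^*\psi_T(\Delta)$.*

*(b) For every $\Delta\in[0,\Delta_0]$ and every test $\varphi$ there are $P_0,P_1\in\mathcal P$ with*
$$M^2(P_0)=\Delta,\qquad M^2(P_1)\ge\Delta+C_*\psi_T(\Delta),\qquad\mathbb E_{P_1}\varphi\le\mathbb E_{P_0}\varphi+\alpha .$$
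*If $\Delta=0$, the observations are i.i.d. under $P_0$.*

**Remark 3.1.**

(a) The minimax separation rate for white noise testing is thus $\rho_T$. It does not improve if the null hypothesis is restricted to i.i.d. series. For bounded series it equals $T^{-(2a-1)/(a+1)}$ if $a\le(3+\sqrt{13})/4$, and $T^{-4a/(4a+1)}$ otherwise. The order $T^{-1/2}$ of Bagchi et al. (2018) is optimal for bounded series exactly when $a=1$.

(b) The condition $b>1/2$ is necessary. For $b\le1/2$, construction (i) in Section 6.2 gives undetectable alternatives with $M^2$ bounded away from zero.

(c) For $\Delta\le\Delta_0$ the two extreme cases of (3.1) are
$$\psi_T(\Delta)\asymp T^{-(2b-1)/(a+1)}\quad(b<1),\qquad\psi_T(\Delta)\asymp T^{-4a/(4a+1)}+\sqrt{\Delta/T}\quad(c\ge2).$$
In between, $\Delta$ enters with a nonstandard exponent. For fixed $\Delta>0$ the rate is $T^{-1/2}$ if $c>1$, and strictly slower if $c<1$.

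(d) If $b\neq1$ and $c\ne1$, the set $\{\Delta\ge0:|\widehat{M_T^2}-\Delta|\le C_\alpha\psi_T(\Delta)\}$ covers $M^2$ with probability at least $1-\alpha$, uniformly over $\mathcal P$. By (6.3) below, its diameter is $O_P(\psi_T(M^2))$. It also provides a test of $M^2\ge\Delta$ against similarity to white noise.

The test (3.3) uses $a$, $p$ and $K$. For $c>2$ this knowledge can be dispensed with at a logarithmic price. We estimate a direction from the first subsample and test it on the second, in the spirit of Kim and Ramdas (2024).

Let $\Lambda=\lceil\log T\rceil$. Let $\mathcal G$ be the set of pairs $j=(a',p')$ such that $a'$ and $1/p'$ are nonnegative multiples of $1/\Lambda$, $a'\le\Lambda$ and $a'(1-4/p')>2$. Let $u_j$ be the unit vector in the direction of $\tilde r^{(1)}-\hat d^{(1)}$ computed with the parameters $j$ (or $u_j=0$ if this difference vanishes). Let $\mathcal T$ consist of the first $\lfloor T'/2\rfloor$ time points of the second subsample, with sample mean $\bar X$, and put
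$$\check r_h=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}X_{t+h}\otimes(X_t-\bar X)\quad(h\le|\mathcal T|),\qquad\check r_h=0\quad(h>|\mathcal T|).$$

**Theorem 3.3.** *Reject $H_0$ if $\max_{j\in\mathcal G}\langle u_j,\check r\rangle>\Lambda^2/\sqrt T$. For every $(a,p,K)$ with $c>2$, uniformly over $\mathcal P$, the rejection probability tends to zero if $M^2=0$ and to one if $M^2\ge\Lambda^3\rho_T$.*

**Remark 3.2.** Some restriction on $c$ is unavoidable. We show in Section 6.3 that a test which is valid for all white noises in $\mathcal P(a,p,K)$ misses bounded $1$-dependent alternatives with $M^2$ of order $T^{-2b/(a+1)}$. If $c<1$, this exceeds the optimal rate for $\mathcal P(a',\infty,K)$ by a power of $T$ when $a'$ is large.

## 4 Comparison with portmanteau tests

If $c\le3/2$, then (2.1) gives $m_0\ge L$. In this case $\hat d=0$, and (3.2) is a split-sample portmanteau statistic. For $c>3/2$ we compare it with the statistics
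$$Q_w=\sum_{h=1}^{T-1}w_h\Big\|\frac1T\sum_{t=1}^{T-h}X_{t+h}\otimes X_t\Big\|_2^2,\qquad w_h\ge0 .$$
Up to standardization, these include the statistics of Box and Pierce (1970), Hong (1996), Horváth et al. (2013) and Characiejus and Rice (2020) for centered data. The weights and critical values below are nonrandom, but they may be chosen with full knowledge of both distributions.

**Theorem 4.1.** *Let $\dim H\ge2$, $c>3/2$ and $\delta_T=o(T^{-(4b-2)/(4b-1)})$. There are a centered i.i.d. law $P_0\in\mathcal P$ and centered laws $P_T\in\mathcal P$, with $M^2(P_T)\ge\delta_T$ for large $T$, such that*
$$\sup_{w,x}|P_T(Q_w>x)-P_0(Q_w>x)|\to0 .$$

For $c>3/2$ we have
$$\frac{4b-2}{4b-1}<\min\Big\{\frac{2b-1}{a+1},\frac{4a}{4a+1}\Big\}.$$
Hence there are alternatives against which (3.3) is consistent, while the power of every test $\{Q_w>x\}$ is asymptotically at most its level. For bounded series with $a=2$, for example, the optimal rate is $T^{-8/9}$, and portmanteau tests cannot improve on $T^{-6/7}$.

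## 5 Conclusions

A moment bound and a mixing rate determine how well the distance from white noise can be tested, and no separate smoothness assumption is needed. Under fast mixing, optimal tests must use more than weighted sums of squared sample autocovariances.

The results concern rates. The constants in (3.3) come from moment inequalities and are conservative, and we have not studied finite sample performance. An asymptotically exact calibration remains open. So do the rates for $\Delta>0$ on the curves $b=1$ and $c=1$, and the exact price of adaptation.

## 6 Proofs of the main results

Write $\rho=\rho_T$, $\tilde e=\tilde r-r$ and $e=\tilde r-\hat d-r$. The restriction of a sequence $x$ to $D_m$ is denoted by $x_{[m]}$. The next two propositions are proved in Section 7. All random elements in them are functions of the subsample from which the estimators are computed.

**Proposition 6.1.** *We have $e=\xi+\zeta$ with $\mathbb E\xi=0$ and*
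$$\mathbb E\|\zeta\|\lesssim\rho^{1/2},\qquad\|\operatorname{Cov}\xi\|_2\lesssim\rho,\qquad\|\operatorname{Cov}\xi\|_1\lesssim\rho+\frac{\min\{m_0,L\}}T\lesssim T\rho^2 .$$
*If $c<1$, then also $\mathbb E\|e_{[m]}\|\lesssim\sqrt m\,L^{-b}$ for every scale.*

**Proposition 6.2.** *If $c>1$, then $\tilde e=\tilde\xi+\tilde\zeta$ with $\mathbb E\tilde\xi=0$, $\mathbb E\|\tilde\xi\|^2\lesssim L$, $\mathbb E\|\tilde\zeta_{[m]}\|\lesssim\sqrt m\,L^{-b}$, and $\tilde\xi_h=0$ for $h>\bar h$. Moreover $\operatorname{Cov}\tilde\xi=\Sigma+\Sigma'$, where both operators act on the lags $h\le\bar h$ and*
$$\|\Sigma\|_\infty\lesssim T^{-1},\qquad\|\Sigma'_{hh'}\|_2\lesssim T^{-1}\max\{h,h'\}^{1-c}. \tag{6.1}$$

In particular $\mathbb E\|\tilde\zeta\|\lesssim\rho^{1/2}$, and (2.1) gives $\|\Sigma'\|_2^2\lesssim T^{-2}\sum_{h\le\bar h}h^{3-2c}\lesssim\rho^2$.

### 6.1 Proof of Theorem 3.1

We first record how the two subsamples decouple.

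**Lemma 6.1.** *Let $U$ and $V$ be functions of different subsamples, with $\|U\|=O_P(u)$, $\|V\|=O_P(v)$ and $\mathbb EU=0$. Then*
$$\langle U,V\rangle=O_P\big(v\|\operatorname{Cov}U\|_\infty^{1/2}+T^{-a/2}uv\big).$$
*If also $\mathbb EV=0$, the first term may be replaced by $\langle\operatorname{Cov}U,\operatorname{Cov}V\rangle^{1/2}$.*

*Proof.* For a large constant $x$ put $U'=U1\{\|U\|\le xu\}$ and $V'=V1\{\|V\|\le xv\}$. Since $\langle U',V'\rangle^2=\langle U'\otimes U',V'\otimes V'\rangle$, inequality (2.2) yields
$$\mathbb E\langle U',V'\rangle^2\le\langle\mathbb E\,U'\otimes U',\mathbb E\,V'\otimes V'\rangle+O(T^{-a}x^4u^2v^2).$$
Now use $0\le\mathbb E\,U'\otimes U'\le\operatorname{Cov}U$. Combine it with $\|\mathbb E\,V'\otimes V'\|_1\le x^2v^2$ for the first claim, and with $\mathbb E\,V'\otimes V'\le\operatorname{Cov}V$ for the second. ∎

Since $\hat d=\tilde e-e$, we have
$$\pi(\widehat{M_T^2}-M^2)=\langle r,\tilde e^{(1)}+\tilde e^{(2)}\rangle+\langle\tilde e^{(1)},e^{(2)}\rangle+\langle e^{(1)},\tilde e^{(2)}\rangle-\langle e^{(1)},e^{(2)}\rangle .$$

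*The quadratic terms are $O_P(\rho)$.* Observe that $T^{-a/2}L/T\le\rho$. Indeed, $L\le T^{a/2}$ if $a\ge1$, and $L/T\le\rho$ by (2.1) if $a<1$. Expand $\langle e^{(1)},e^{(2)}\rangle$ according to Proposition 6.1. The product of the two $\zeta$'s is $O_P(\rho)$ by the Cauchy–Schwarz inequality. The other three products are $O_P(\rho)$ by Lemma 6.1, in which $uv\le\rho+L/T$.

If $c\le3/2$, then $\tilde e=e$ and nothing more is needed. If $c>3/2$, expand $\langle e^{(1)},\tilde e^{(2)}\rangle$ in the same way. Now $uv\le\sqrt{TL}\,\rho$, and $TL\le T^a$ because $a>3/2$. Furthermore $\|\operatorname{Cov}\tilde\xi\|_\infty\lesssim\rho$ and
$$\langle\operatorname{Cov}\xi,\operatorname{Cov}\tilde\xi\rangle\le\|\operatorname{Cov}\xi\|_1\|\Sigma\|_\infty+\|\operatorname{Cov}\xi\|_2\|\Sigma'\|_2\lesssim\rho^2 .$$
Lemma 6.1 again gives $O_P(\rho)$, and the remaining term is symmetric.

*The linear term.* The two propositions immediately give $\langle r,\tilde e\rangle=O_P(\|r\|\sqrt\rho)$, which proves the first assertion.

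For the second, let $\Delta=M^2>0$ and $m_\Delta=\Delta^{-1/(2b-1)}\gtrsim1$. The last term of $\psi_T(\Delta)$ equals $\Delta(m_\Delta/L)^\gamma$, while $\Delta(m_\Delta/L)^{2b-1}=L^{1-2b}$. Hence
$$\Delta(m_\Delta/L)^g\le\psi_T(\Delta)\qquad\text{for }\gamma\le g\le2b-1. \tag{6.2}$$
By (2.4), $\|r_{[m]}\|\lesssim\min\{\sqrt\Delta,m^{1/2-b}\}$. Therefore $\mathbb E|\langle r,\tilde e\rangle|$ for $c<1$, and $\mathbb E|\langle r,\tilde\zeta\rangle|$ for $c>1$, are bounded by a multiple of
$$L^{1-2b}+L^{-b}\sum_m\min\{\sqrt{\Delta m},m^{1-b}\}.$$
For $b<1$ this is $O(L^{1-2b})$. For $b>1$ the second term is $O(L^{-b}m_\Delta^{1-b})=O(\Delta(m_\Delta/L)^b)$, and (6.2) applies.

It remains to treat $\langle r,\tilde\xi\rangle$ for $c>1$. By (6.1),
$$T\,\mathbb E\langle r,\tilde\xi\rangle^2\lesssim\Delta+\sum_{h,h'}\|r_h\|_2\|r_{h'}\|_2\max\{h,h'\}^{1-c}.$$
If $c\ge2$, the double sum is $O(\Delta)$ by Hilbert's inequality. If $1<c<2$, it is at most $(\sum_h\|r_h\|_2h^{(1-c)/2})^2$. Using the Cauchy–Schwarz inequality for $h\le m_\Delta$ and (2.4) for $h>m_\Delta$, we bound this by a multiple of $\Delta m_\Delta^{2-c}$. Finally,
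$$(\Delta m_\Delta^{2-c}/T)^{1/2}=\Delta(m_\Delta/L)^{(a+1)/2},$$
and $\gamma=(a+1)/2$ for $c>1$. ∎

### 6.2 Proof of Theorem 3.2

**Part (a).** The function $\psi_T$ is nondecreasing and concave, and
$$\psi_T(\Delta+x)\le\psi_T(\Delta)+\psi_T(x),\qquad\frac{\psi_T(x)}x\le\frac\rho x+\Big(\frac\rho x\Big)^{1/2}+\Big(\frac\rho x\Big)^{\gamma/(2b-1)}. \tag{6.3}$$
The bound on the level follows from Theorem 3.1 and monotonicity. If $M^2=\Delta+x$ with $x\ge C^*\psi_T(\Delta)\ge C^*\rho$ and $C^*$ is large, then (6.3) gives $x>C_\alpha\psi_T(\Delta)+C_\alpha\psi_T(M^2)$. This proves the bound on the power. For $\Delta=0$ the same argument applies to the first assertion of Theorem 3.1, which includes the boundary cases.

**Part (b).** We identify $\mathbb R$ with a line in $H$. For each summand of $\psi_T(\Delta)$ we construct a law with $M^2=\Delta$ and a law, or a mixture of laws, for which $M^2$ is larger by a multiple of that summand. The total variation distance between the two samples will tend to zero with a parameter $\epsilon>0$, uniformly in $T$ and $\Delta$. Choosing the largest summand and $\epsilon$ small then proves (b).

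All components of a series below are independent. The mixing coefficients of a function of independent series are at most the sum of their mixing coefficients [see Bradley (2005)]. Since $\alpha_X(1)\le1/4\leq K$, components which are $1$-dependent do not affect the mixing condition. We use two building blocks.

*Signs.* For $|\sigma|\le1/4$ let $S^\sigma$ be the sign of a centered stationary Gaussian series with correlation $\sin(\pi\sigma/2)$ at lag one and zero at higher lags. It is $1$-dependent and has autocovariance $\sigma$ at lag one.

*Bursts.* Rare long excursions are a familiar source of counterexamples under mixing [see Doukhan et al. (1994)]. For an integer $m\ge2$ and $\theta\le m^{-a-1}/4$, let $\beta_s$ be i.i.d. Bernoulli$(\theta)$ variables and
$$B_t=m^{a/p}\max_{t-m<s\le t}\beta_s .$$
Then $\|B_0\|_{L^p}\le1$, and $\alpha_B(n)=0$ for $n\ge m$. Setting $\beta_s=0$ for $s\le0$ changes $(B_t)_{t\ge1}$ with probability at most $m\theta$. Thus $\alpha_B(n)\le2m\theta$, and hence $\alpha_B(n)\le n^{-a}/2$ for all $n$.

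The autocovariances vanish for $h\ge m$. For $0\le h<m$ they equal $r_h^B=m^{2a/p}[(1-\theta)^{m+h}-(1-\theta)^{2m}]$. The derivative of the bracket with respect to $\theta$ lies in $[(m-h)/4,\,m-h]$, so
$$\partial_\theta r_h^B\asymp m^{2a/p}(m-h),\qquad r_h^B\asymp\theta m^{2a/p}(m-h). \tag{6.4}$$
Let $B^*$ be the burst series with $m=\lceil L\rceil$ and $\theta=\epsilon m^{-a-1}$. It vanishes on $\{1,\dots,T\}$ with probability at least $1-2\epsilon$. Its autocovariances are of order $\epsilon L^{-b}$ for $h\le L/2$.

In (i)–(iii) let $\sigma=\sqrt{16\pi\Delta}$, which is at most $1/8$ if $\Delta_0$ is small.

(i) *The term $L^{1-2b}$.* Compare $S^\sigma/2$ with $(S^\sigma+B^*)/2$. All autocovariances are nonnegative, so $M^2$ increases by at least a multiple of $\epsilon^2L^{1-2b}$.

(ii) *The term $\sqrt{\Delta/T}$.* Compare $S^\sigma/2$ with $S^{\sigma+\epsilon/\sqrt T}/2$. The underlying Gaussian covariance matrices have eigenvalues bounded away from zero and differ by $O(\epsilon)$ in Hilbert–Schmidt norm. Their Kullback–Leibler divergence is therefore $O(\epsilon^2)$, while $M^2$ increases by at least a multiple of $\epsilon\sqrt{\Delta/T}$.

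(iii) *The term $T^{-4a/(4a+1)}$.* We use Ingster's method. Let $m=\lceil T^{2/(4a+1)}\rceil\le T$ and $\delta=\epsilon m^{-a}$. Fix a nonzero smooth function $g$ with compact support in $(0,1)$, $|g|\le1$ and $\int g=0$. For $0\le j<m$ let $g_j$ be even, $\pi$-periodic and equal to $g(2m\omega/\pi-j)$ on $[0,\pi/2]$. For $z\in\{-1,1\}^m$ let $G^z$ be a centered Gaussian series with spectral density $f_z/(2\pi)$, where
$$f_z=1+\delta\sum_jz_jg_j\ge1/2.$$

By Jackson's theorem, $f_z$ is uniformly within $O(\delta\min\{1,(m/n)^{\lceil a\rceil}\})=O(\epsilon n^{-a})$ of a trigonometric polynomial of degree less than $n$. Linear combinations of $(G^z_t)_{t\le0}$ and of $(G^z_t)_{t\ge n}$ thus have correlation $O(\epsilon n^{-a})$. For Gaussian series the supremum of these correlations bounds the mixing coefficient (Kolmogorov and Rozanov, 1960).

Compare $(S^\sigma+\operatorname{sign}G)/2$, where $G$ is i.i.d. standard normal, with $(S^\sigma+\operatorname{sign}G^z)/2$ for uniformly distributed $z$. The series $G^z$ is uncorrelated at odd lags, and taking signs turns a correlation $x$ into $(2/\pi)\arcsin x$. So for every $z$, $M^2$ increases by at least a multiple of $\delta^2$.

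Write the covariance matrix of $(G^z_t)_{1\le t\le T}$ as $\mathrm{Id}+A_z$, with $A_z=\delta\sum_jz_jE_j$. Then $\|A_z\|_\infty\le\delta$. By Parseval's identity $\|\sum_jx_jE_j\|_2^2\le T|x|^2/m$, so the Gram matrix of the $E_j$ has norm at most $T/m$. The chi-square divergence of the Gaussian mixture from the i.i.d. law satisfies
$$1+\chi^2=\mathbb E_{z,z'}\det(\mathrm{Id}-A_zA_{z'})^{-1/2}\le\mathbb E_{z,z'}\exp\Big(\frac{\operatorname{tr}A_zA_{z'}+T\delta^4}2\Big)\le\exp\Big(\frac{T^2\delta^4}{8m}+\frac{T\delta^4}2\Big)\le e^{\epsilon^4}.$$
Here we expanded the logarithm of the determinant and used $\cosh x\le e^{x^2/2}$.

(iv) *The term $\Delta(m_\Delta/L)^\gamma$.* This is at most $L^{1-2b}$ if $m_\Delta>L$ or $\gamma=2b-1$. We may thus assume that $m_\Delta\le L$ and $\gamma\in\{b,(a+1)/2\}$.

Let $B$ be the burst series with $m=\lfloor c_1m_\Delta\rfloor$ and $\theta=m^{-a-1}/8$. Choose first $c_1\in(0,1)$ and then $\Delta_0$ small. Then $m\ge2$, and (6.4) gives $\Delta\le M^2(B/2)\lesssim\Delta$. Hence $M^2(uB/2)=\Delta$ for some $u\le1$ with $u\asymp1$.

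If $\gamma=b$, compare $uB/2$ with $(uB+B^*)/2$. The cross products at lags $h\le m/2$ increase $M^2$ by at least a multiple of $\epsilon m^{1-b}L^{-b}\asymp\epsilon\Delta(m_\Delta/L)^b$.

If $\gamma=(a+1)/2$, replace $\theta$ by $\theta(1+v)$, where $v=\epsilon(m/L)^{(a+1)/2}$. By (6.4), $M^2$ increases by at least a multiple of $v\Delta$. The sample depends on at most $2T$ Bernoulli variables, so the Kullback–Leibler divergence is $O(T\theta v^2)=O(\epsilon^2)$. ∎

### 6.3 Proof of Theorem 3.3 and Remark 3.2

Write $\check r-r=\check\xi+\check\zeta$, where $\check\xi$ is the centered average of Lemma 7.2 below, formed from $X$ and $\mathcal T$. For $h\le|\mathcal T|$, the remainder $-\check\zeta_h$ is a tensor product of two centered sample means, each of variance $O(T^{-1})$. For larger $h$ it equals $r_h$. Hence $\mathbb E\|\check\zeta\|\lesssim T^{-1/2}$.

Lemma 7.2 and Hilbert's inequality give $\|\operatorname{Cov}\check\xi\|_\infty\lesssim T^{-1}$. Also $\mathbb E\|\check\xi\|^2\lesssim T$ and $a>2$, so the event $E=\{\|\check\xi\|^2\le T^{a-1}\}$ has probability tending to one. As in Lemma 6.1, $\mathbb E[\langle u_j,\check\xi\rangle^21_E]\lesssim T^{-1}$ for every $j$. Since $|\mathcal G|\le\Lambda^3$,
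$$\max_j|\langle u_j,\check r-r\rangle|=O_P(\Lambda^{3/2}T^{-1/2}).$$
This proves the assertion under $H_0$.

Under the alternative choose $j=(a',p')\in\mathcal G$ with $0\le a-a'\le1/\Lambda$ and $0\le1/p'-1/p\le1/\Lambda$. Then $\mathcal P\subset\mathcal P(a',p',K)$, and the two classes have rates $\rho_T$ of the same order. The constants in Proposition 6.1 are locally bounded in $(a,1/p)$ on $\{c>2\}$, since they come from convergent series and Burkholder's inequality. Therefore $\hat r=\tilde r^{(1)}-\hat d^{(1)}$, computed with the parameters $j$, satisfies
$$\langle\hat r,r\rangle=\|r\|^2+O_P(\|r\|\sqrt\rho),\qquad\|\hat r\|\le\|r\|+O_P(\sqrt T\rho).$$
If $M^2\ge\Lambda^3\rho$, both $\|r\|$ and $\|r\|^2/(\sqrt T\rho)$ are at least of order $\Lambda^3/\sqrt T$. Thus $\sqrt T\langle u_j,r\rangle/\Lambda^2\to\infty$ in probability. ∎

For Remark 3.2 take $X=(S^\sigma+B^*S^{-1/4})/2$ with $\sigma=\mathbb E(B_0^*B_1^*)/4\asymp\epsilon L^{-b}$. The lag-one autocovariances cancel, so $X$ is a white noise in $\mathcal P$. With probability at least $1-2\epsilon$ its sample coincides with that of $S^\sigma/2$, for which $M^2\asymp\epsilon^2L^{-2b}$.

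### 6.4 Proof of Theorem 4.1

Let $U_t$ be i.i.d. uniform on $[-1,1]$, and let $x_1,x_2\in H$ be orthonormal. Let $B$ now denote the burst series with $\theta=m^{-a-1}/8$, centered at its expectation. Choose $m$ such that $m/T^{2/(4b-1)}\to\infty$, slowly enough that $\delta_T=o(m^{1-2b})$. Let $P_0$ and $P_T$ be the laws of $Ux_1/3$ and $(Ux_1+Bx_2)/3$. By (6.4), $M^2(P_T)\asymp m^{1-2b}$.

Put $n_h=T-h$ and $s_w^2=\sum_hw_h^2n_h^2$, which we may assume to be positive. The statistic $81T^2Q_w$ equals $F$ under $P_0$ and $F+R$ under $P_T$, where
$$F=\sum_hw_h\Big(\sum_tU_{t+h}U_t\Big)^2,\qquad R=\sum_hw_h\Big[\Big(\sum_tU_{t+h}B_t\Big)^2+\Big(\sum_tB_{t+h}U_t\Big)^2+\Big(\sum_tB_{t+h}B_t\Big)^2\Big].$$

The first two squares in $R$ have expectation $O(n_hm^{-b})$. For $h<2m$ the products $B_{t+h}B_t$ are $3m$-dependent and $\mathbb EB_0^4\lesssim m^{-c}$. The third square then has expectation $O(n_h(Tm^{-2b}+m^{1-c}))$. For $h\ge2m$, independence gives $\mathbb E(B_sB_{s+h}B_tB_{t+h})=(r^B_{t-s})^2$, and the expectation is $O(n_hm^{1-2b})=O(n_hm^{-b})$. By the Cauchy–Schwarz inequality,
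$$\mathbb ER\lesssim s_w\big(\sqrt T\,m^{-b}+Tm^{1/2-2b}+m^{3/2-c}\big)=o(s_w),$$
uniformly in $w$.

Each monomial $U_sU_{s+h}U_tU_{t+h}$ contains every variable at most twice. Writing $U_t^2=(U_t^2-1/3)+1/3$ expands it in orthogonal products with nonnegative coefficients. Any two such monomials are therefore nonnegatively correlated, and each has variance bounded away from zero. Hence $\operatorname{Var}F\gtrsim s_w^2$.

For a polynomial $F$ of degree at most four in a log-concave random vector, Carbery and Wright (2001) prove that $P(|F-x|\le\epsilon\|F-x\|_{L^2})\le C\epsilon^{1/4}$, with a universal constant $C$. Consequently
$$P(F\le x<F+R)\lesssim\epsilon^{1/4}+\mathbb ER/(\epsilon s_w),$$
uniformly in $w$ and $x$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

## 7 More technical details

The clipped series $Y$ belongs to $\mathcal P$. Since $P(\|X_0\|>A)\le L^{-a}$, Hölder's inequality gives $\|X_0-Y_0\|_{L^{p/(p-1)}}\le L^{-b}$. Hence
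$$\|r_h^Y-r_h\|_2\lesssim L^{-b}. \tag{7.1}$$
Put $\bar p=\max\{p,4\}$ and $c_+=\max\{c,0\}=a(1-4/\bar p)$. Then
$$\|Y_0\|_{L^{\bar p}}^4\le\mu:=L^{c_+-c},$$
because $\mathbb E\|Y_0\|^4\le A^{4-p}=L^{-c}$ when $p<4$.

### 7.1 The error at a single scale

Fix a scale $m$. Let $U_i=(U_{ik})_k$ and $V_i=(V_{ik})_k$ be fixed functions of $(Y_{(i-1)N+t})_{t\in I}$ and $(Y_{(i-1)N+t})_{t\in J}$ respectively, with $\|U_i\|\le\|Z_i\|$ and $\|V_i\|\le\|Z_i'\|$. Dropping the index $i$, define
$$\Gamma_1=\frac1N\sum_k\operatorname{Var}(U_k)\operatorname{Var}(V_k),\qquad\Gamma_2^2=\frac1{N^2}\sum_{k,l}\|\operatorname{Cov}(U_k,U_l)\|_2^2\,\|\operatorname{Cov}(V_k,V_l)\|_2^2 .$$

**Lemma 7.1.** *Let $\nu=\lceil L/m\rceil$. Then $(\hat C_h(V,U)-C_h(V,U))_{h\in D_m}=\xi+\zeta$, where $\mathbb E\xi=0$, $\mathbb E\|\zeta\|\lesssim\sqrt m\,L^{-b}$ and, for $q=1,2$,*
$$\|\operatorname{Cov}\xi\|_q\lesssim\frac mT\Gamma_q+\tau_m,\qquad\tau_m=\frac{\mu m^2}T\sum_{j=1}^\nu(mj)^{-c_+}.$$

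*Proof.* We may center $U$ and $V$. By Parseval's identity, their $L^s$-norms are $O(\|Y_0\|_{L^s})$ for $s\ge2$. Put $v\odot u=(v_k\otimes u_k)_k$, so that $\|v\odot u\|\le\sqrt N\|v\|\|u\|$. Then $W_i=V_i\odot U_i$ satisfies
$$\|W_i\|_{L^{p/2}}\lesssim\sqrt m,\qquad\|W_i\|_{L^{\bar p/2}}^2\lesssim m\mu .$$
The inverse Fourier transform restricted to $D_m$ is a contraction. It therefore suffices to decompose $n^{-1}\sum_iW_i-\bar V\odot\bar U-\mathbb EW_1$.

Let $\mathbb E_i$ denote conditional expectation given $W_1,\dots,W_i$, with $\mathbb E_i=\mathbb E$ for $i\le0$. Put $\tilde W_i=W_i-\mathbb E_{i-\nu}W_i$ and
$$\xi=\frac1n\sum_i\tilde W_i,\qquad\zeta=\frac1n\sum_i(\mathbb E_{i-\nu}W_i-\mathbb EW_i)-\bar V\odot\bar U .$$

*The remainder.* Blocks $i$ and $j$ are at distance at least $m|i-j|$. By (2.3), the norm of the first part of $\zeta$ has expectation $O(\sqrt m\,L^{-b})$. By (2.2),
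$$\mathbb E\|\bar U\|^2\lesssim\nu/n+L^{-b}\lesssim L^{-a}+L^{-b}\lesssim L^{-b},$$
and likewise for $\bar V$. Hence
$$\mathbb E\|\bar V\odot\bar U\|\lesssim\sqrt m\,L^{-b}. \tag{7.2}$$

*Different blocks.* The elements $\tilde W_i$ and $\tilde W_j$ are uncorrelated if $j-i\ge\nu$. For $0<j-i<\nu$,
$$\mathbb E\,\tilde W_j\otimes\tilde W_i=\mathbb E\,\tilde W_j\otimes W_i=\operatorname{Cov}(W_j,\,W_i-\mathbb E_{j-\nu}W_i).$$
By (2.2) with $s=t=\bar p/2$, this has trace norm $O(m\mu(m(j-i))^{-c_+})$. Since $n\asymp T/m$, these terms contribute $O(\tau_m)$ to $\|\operatorname{Cov}\xi\|_q$.

*Equal blocks.* We have $0\le\mathbb E\,\tilde W_i\otimes\tilde W_i\le\Omega:=\mathbb E\,W_1\otimes W_1$. Let $\Omega_0$ be the operator obtained in place of $\Omega$ when $U$ and $V$ are made independent, so that $\|\Omega_0\|_q=\Gamma_q$. Comparing coordinates in an orthonormal basis gives
$$\operatorname{tr}(\Omega-\Omega_0)=\frac1N\sum_k\operatorname{Cov}(\|V_k\|^2,\|U_k\|^2),\qquad\|\Omega-\Omega_0\|_2^2=\frac1{N^2}\sum_{k,l}\|\operatorname{Cov}(V_k\otimes V_l,U_k\otimes U_l)\|_2^2 .$$
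The arrays $(\|U_k\|^2)_k$ and $(U_k\otimes U_l)_{k,l}$ have unnormalized $\ell^2$-norm at most $N\|U\|^2$, and the same holds for $V$. The two sums involve only diagonal blocks of the covariance operators between the corresponding arrays. So (2.2) bounds both $|\operatorname{tr}(\Omega-\Omega_0)|$ and $\|\Omega-\Omega_0\|_2$ by $O(N\mu m^{-c_+})$. It follows that $\|\Omega\|_q/n\lesssim m\Gamma_q/T+\tau_m$. ∎

By (2.1), $\tau_m=L^{1-2b}(m/L)^{2-c_+}\sum_{j\le\nu}j^{-c_+}$. For $c<2$ this is $O(L^{1-2b}(m/L)^\delta)$ for some $\delta>0$, and we may take $\delta=1$ if $c<1$. For $c\ge2$ it is $O(T^{-1})$. There are $O(\log T)$ scales, so in all cases
$$\sum_m\tau_m\lesssim L^{1-2b}+T^{-1}\log T\lesssim\rho. \tag{7.3}$$

### 7.2 Proof of Proposition 6.1

*Step 1: scales $m\le m_0$.* We apply Lemma 7.1 to $(V,U)=(Z',Z)$. The variances of $Z_k$ and $Z_k'$ are trigonometric polynomials in $\omega_k$ of degree less than $3m$, with coefficients bounded by $3\|r_h^Y\|_1$. These coefficients are square summable. Parseval's identity and the Cauchy–Schwarz inequality therefore give $\Gamma_2\le\Gamma_1\lesssim1$.

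If $b>1$, the coefficients are summable, so these variances are bounded. In addition,
$$\sum_l\|\operatorname{Cov}(Z_k',Z_l')\|_2^2=\frac Nm\sum_{t\in J}\|\operatorname{Cov}(Z_k',Y_t)\|_2^2\lesssim\Big(\sum_h\|r_h^Y\|_2\Big)^2\lesssim1 .$$
Since $2\|\operatorname{Cov}(U_k,U_l)\|_2^2\le\operatorname{Var}(U_k)^2+\operatorname{Var}(U_l)^2$, we obtain for $V=Z'$ and arbitrary $U$
$$m\Gamma_q\lesssim\Big(\sum_k\operatorname{Var}(U_k)^q\Big)^{1/q},\qquad q=1,2. \tag{7.4}$$
For $U=Z$ this gives $m\Gamma_q\lesssim m^{1/q}$.

*Step 2: scales $m>m_0$.* Such scales exist only if $b\ge c>3/2$. Here
$$\tilde r_h-\hat d_h=\hat C_h(Z'-Z'',\kappa_\lambda(Z))+\hat C_h(Z',Z-\kappa_\lambda(Z)). \tag{7.5}$$
We apply Lemma 7.1 to both terms and claim that, for each,
$$m\Gamma_q\lesssim\ell^{1-b}(m/\ell)^{1/q}+m^{1/(2q)}. \tag{7.6}$$
In both terms $U_k$ is a $2$-Lipschitz function of $Z_k$, so $\operatorname{Var}(U_k)\lesssim1$.

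In the first term, $V$ is the Fourier transform of $R_t=Y_t-\kappa_\eta(Y_t)$. We have $\mathbb E\|R_0\|^2\le\eta^{2-p}=\ell^{-b}$ if $p<\infty$, and $R=0$ if $p=\infty$. Together with (2.2), this gives
$$\|r_h^R\|_1\lesssim(\ell+|h|)^{-b}. \tag{7.7}$$
By Parseval's identity,
$$\Gamma_1\lesssim\operatorname{Var}(R_0)\lesssim\ell^{-b},\qquad\Gamma_2^2\lesssim m^{-2}\sum_{s,t\in J}\|r^R_{s-t}\|_2^2\lesssim\ell^{1-2b}/m .$$
This proves (7.6) for the first term.

In the second term, $\|U_k\|=(\|Z_k\|-\lambda)_+$, and we use (7.4). Since $\|\mathbb EZ_k\|\le m^{-1/2}/|\sin(\omega_k/2)|$, there are only $O(\sqrt m)$ indices $k$ with $\|\mathbb EZ_k\|>1/2$. They contribute $O(m^{1/(2q)})$.

For the other indices let $\mathcal A_t=\sigma(X_s,s\le t)$ and write $Y_t-\mathbb EY_t=(R_t-\mathbb ER_t)+R_t'+R_t''$, where
$$R_t'=\mathbb E(\kappa_\eta(Y_t)|\mathcal A_{t-\ell})-\mathbb E\kappa_\eta(Y_t),\qquad R_t''=\kappa_\eta(Y_t)-\mathbb E(\kappa_\eta(Y_t)|\mathcal A_{t-\ell}).$$
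Let $F_k,F_k',F_k''$ be the normalized Fourier transforms over $I$ of these three centered series. Since $\lambda\ge1$,
$$\|U_k\|\le\|F_k\|+\|F_k'\|+(\|F_k''\|-\lambda/2)_+ .$$

For $h\ge0$ we have $\mathbb E\langle R_0',R_h'\rangle=\mathbb E\langle R_0',\kappa_\eta(Y_h)\rangle=O((\ell+h)^{-b})$ by (2.2). Combining this with (7.7), the numbers $v_k=\mathbb E\|F_k\|^2+\mathbb E\|F_k'\|^2$ satisfy $\max_kv_k\lesssim\ell^{1-b}$. By Parseval's identity they also satisfy $\sum_kv_k\lesssim m\ell^{-b}$. Hence
$$\Big(\sum_kv_k^q\Big)^{1/q}\lesssim\ell^{1-b}(m/\ell)^{1/q}.$$

Along each residue class modulo $\ell$, the $R_t''$ are martingale differences bounded by $2\eta$. Burkholder's inequality in Hilbert space bounds the $L^s$-norm of a sum of $j$ such differences by $C_s\eta\sqrt j$. Summing over the classes gives $\|F_k''\|_{L^s}\le C_s\eta\sqrt\ell$. With $s=2a+4$,
$$\mathbb E(\|F_k''\|-\lambda/2)_+^2\le(\lambda/2)^{2-s}\,\mathbb E\|F_k''\|^s\lesssim\eta^2\ell^{2-s/2}=\ell^{-b}.$$
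These terms contribute $O(\ell^{-b}m^{1/q})$ to (7.4), which completes the proof of (7.6).

*Step 3: summation over the scales.* Let $\xi_{[m]}$ be the centered part supplied by Lemma 7.1, or the sum of the two centered parts in (7.5). Put $\xi_h=0$ for $h>\bar h$ and $\zeta=e-\xi$. Lemmas 3.1 and 7.1, together with (7.1) and (2.4), give
$$\mathbb E\|\zeta\|\lesssim\sum_m\sqrt m\,L^{-b}+\rho^{1/2}\sum_{m>m_0}\ell^{1-b}+L^{1/2-b}\lesssim\rho^{1/2}.$$

Next, $\|\operatorname{Cov}\xi\|_q\le\sum_m\|\operatorname{Cov}\xi_{[m]}\|_q$. For $q=1$ this is an identity. For $q=2$ it is Minkowski's inequality, because $\|\operatorname{Cov}\xi\|_2=\|\langle\xi,\xi'\rangle\|_{L^2}$ for an independent copy $\xi'$. Within a scale we use $\operatorname{Cov}(\xi_1+\xi_2)\le2\operatorname{Cov}\xi_1+2\operatorname{Cov}\xi_2$.

Suppose $b>1$. We have $m/\ell\le m_0$ and $L^{1/2}\le T^{2/(4a+1)}\le m_0$. Steps 1 and 2 and (7.3) therefore yield
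$$\|\operatorname{Cov}\xi\|_q\lesssim\rho+T^{-1}\min\{m_0,L\}^{1/q},\qquad q=1,2 .$$
These are the asserted bounds, since $m_0^{1/2}/T=\rho$.

If $b\le1$, then $c\le1$, only Step 1 is needed, and both norms are $O(\rho+L/T)=O(\rho)$.

Finally, if $c<1$, then $\mathbb E\|\xi_{[m]}\|^2\lesssim m/T+\tau_m\lesssim mL^{-2b}$. Together with (7.1) and the remainder bound of Lemma 7.1, this gives the last assertion. ∎

### 7.3 Proof of Proposition 6.2

**Lemma 7.2.** *Let $c>1$, let $Y$ be any series in $\mathcal P$, and put $Y_t^\circ=Y_t-\mathbb EY_t$. For finitely many $h\ge1$ let*
$$\xi_h=\frac1{|\mathcal T_h|}\sum_{t\in\mathcal T_h}(Y^\circ_{t+h}\otimes Y^\circ_t-r_h^Y),\qquad|\mathcal T_h|\gtrsim T .$$
*Then $\mathbb E\|\xi_h\|_2^2\lesssim1$, and $\operatorname{Cov}\xi=\Sigma+\Sigma'$ with the bounds (6.1).*

*Proof.* The first claim holds because $p>4$. Put $\varrho_j=\|r_j^Y\|_2$, which is a summable sequence. The covariance of $Y^\circ_{t+h}\otimes Y_t^\circ$ and $Y^\circ_{t'+h'}\otimes Y^\circ_{t'}$, viewed in $H^{\otimes4}$, is the sum of two pairing terms and a fourth cumulant. These define $\Sigma$ and $\Sigma'$ respectively.

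With $j=t-t'$, the pairing terms have norms $\varrho_{j+h-h'}\varrho_j$ and $\varrho_{j+h}\varrho_{j-h'}$. Thus
$$\|\Sigma_{hh'}\|_2\lesssim T^{-1}\big[(\varrho*\varrho)(h-h')+(\varrho*\varrho)(h+h')\big],$$
and Schur's test gives $\|\Sigma\|_\infty\lesssim T^{-1}$.

For the cumulant, split the four time points at their largest gap $g$, which is at least $\max\{h,h',|j|\}/3$. The cumulant is a polynomial in moment tensors, and it would vanish if the two groups were independent. By (2.2), making them independent changes each moment tensor by $O(g^{-c})$ in norm. Hence the cumulant has norm $O(g^{-c})$. Summing over $j$ gives the bound on $\Sigma'_{hh'}$. ∎

To prove Proposition 6.2, center $Z$ and $Z'$ at their expectations in the definition of $\tilde r_h$. By Fourier inversion, $\tilde r_h-r_h^Y$ equals the average in Lemma 7.2 over $\mathcal T_h=\bigcup_i((i-1)N+I)$, minus the inverse transform of the product of the two centered block means. Here $|\mathcal T_h|=nm\asymp T$. Take $\tilde\xi_h$ to be this average for $h\le\bar h$, and zero otherwise. The bounds on $\tilde\xi$ follow from Lemma 7.2, and those on $\tilde\zeta$ from (7.1) and (7.2). ∎
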